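# A Sharp Threshold for Recovering the Population Attributable Fraction from Aggregated Data under Multiplicative Relative Risks

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine when aggregated exposure data can replace individual records in computing the population attributable fraction (PAF). Suppose that $k$ exposures have an arbitrary joint distribution, that their relative risks multiply, and that the $j$th relative risk ranges from $1$ to $R_j<\infty$. Suppose that the joint distribution of every $r$ exposures is known exactly. Put $t_j=(R_j-1)/(R_j+1)$, $T=\sum_jt_j$ and $V=\sum_jt_j(1-t_j^2)$. The worst-case error undergoes a transition at $r=T$, within a window of order $(1+V)^{1/3}$. Below the window, two populations can share all their tables while one has PAF near 0 and the other near 1. Above it, an explicit estimator is accurate for every population. As $V\to\infty$, we obtain the exact limit of the minimax error throughout the window. It is a universal function, defined by an extremal problem for the Airy function. For bounded continuous exposures with an exponential relative risk, summarized by moments, the threshold is half the logarithm of the largest relative risk. Taylor expansion asymptotically needs at least twice that order.

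*Key words:* Aggregated data; Inclusion–exclusion; Minimax error; Partial identification; Potential impact fraction.

## 1. Introduction

The population attributable fraction (PAF) and the potential impact fraction (PIF) measure the share of cases that eliminating or changing an exposure would prevent. Both depend on the population average of a relative risk. Burden of disease studies must often compute this average from published summaries. With several risk factors, they commonly replace the missing joint distribution by an assumption of independence (Ezzati et al., 2003).

Chan et al. (2022) showed that distributional assumptions can badly distort the PAF, and proposed two alternatives. Their *empirical method* averages the relative risk over individual records. Their *approximate method* uses a second-order Taylor expansion, and needs only the means and covariances of the exposures. They compared the two by simulation. This leaves a basic question open: how much must be published before any method based on summaries can be guaranteed to reproduce the individual-level answer?

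We answer this question for bounded multiplicative relative risks. Each exposure contributes $(R-1)/(R+1)$, where $R$ is its largest relative risk, and the required order of cross-tabulation is the sum of these contributions. Theorem 1 proves this with nonasymptotic bounds and gives an estimator. Theorem 2 gives the exact limiting minimax error across the transition. Two corollaries treat moment summaries and the PIF.

The closest earlier work is on approximate inclusion–exclusion. Linial and Nisan (1990) and Kahn et al. (1996) showed that intersections of about $\sqrt k$ events are needed to approximate the probability of a union of $k$ events. Sherstov (2009) treated all symmetric Boolean functions. We use their duality between matching marginals and polynomial approximation; see also Bogdanov et al. (2016). Our problem differs in requiring *relative* approximation of a function that need not be symmetric. Bounds at given moments or tables are a separate classical subject (Karlin and Studden, 1966; Uhler and Richards, 2017).

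In one continuous variable, the leading term of our threshold is in substance classical: for polynomials $q$ of degree $r$, the functions $e^{-s}q(s)$ live on $[0,2r]$ (Mhaskar and Saff, 1985; Saff and Totik, 1997). For equal $R_j$, it corresponds to the edge of the Meixner polynomials, where Airy scaling is known (Johansson, 2000). Aggarwal and Alman (2022) found the degree needed to approximate the exponential in absolute error. To our knowledge, the threshold for unequal relative risks and the limiting minimax error are new, the latter even in one variable.

## 2. Background

### 2.1 Impact fractions and aggregated data

Let $\mathbf X=(X_1,\dots,X_k)$ have an arbitrary distribution $P$ on $\mathcal X_1\times\dots\times\mathcal X_k$. Each exposure may be categorical or continuous. We assume throughout that

$$
RR(\mathbf x)=\prod_{j=1}^kRR_j(x_j),\qquad \min RR_j=1,\qquad \max RR_j=R_j\in(1,\infty), \tag{1}
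$$

where the functions $RR_j$ are given and the baseline level has $RR_j=1$. With $\mu=\mathbb E_P[RR(\mathbf X)]$ and a counterfactual transformation $g$,

$$
\mathrm{PAF}=1-\frac1\mu,\qquad \mathrm{PIF}=1-\frac{\mathbb E_P[RR(g(\mathbf X))]}{\mu}.
$$

These are the estimands of Chan et al. (2022). We do not revisit the conditions for their causal interpretation.

The *tables of order $r$* are the joint distributions of all sets of at most $r$ exposures. Define

$$
D_r=\sup\big\{|\mathrm{PAF}(P)-\mathrm{PAF}(P')| : P\text{ and }P'\text{ have the same tables of order }r\big\}.
$$

The smallest worst-case error of any function of the tables is $D_r/2$, attained by the midpoint of the compatible values. The same quantity bounds from below the worst-case mean absolute error of any estimator based on independent surveys that each measure at most $r$ exposures, however large the surveys are.

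Our results are expressed through

$$
t_j=\frac{R_j-1}{R_j+1},\qquad T=\sum_jt_j,\qquad V=\sum_jt_j(1-t_j^2),\qquad \sigma=(V/4)^{1/3}.
$$

Since $t_j=\tanh(\frac12\log R_j)$, we have $V\le T\le\frac12\sum_j\log R_j$.

### 2.2 Problems with truncated expansions

The obvious use of the tables is to expand

$$
RR(\mathbf x)=\sum_{A\subseteq\{1,\dots,k\}}\ \prod_{j\in A}\{RR_j(x_j)-1\}
$$

and keep the terms with $|A|\le r$. For a person at the highest level of every exposure, the relative error equals the probability that a sum of independent Bernoulli$(1-1/R_j)$ variables exceeds $r$. This method therefore needs order about $\sum_j(1-1/R_j)$. That is always larger than $T$, and close to $2T$ for weak exposures.

Taylor expansion about the mean has the same defect. Let $\log RR$ equal $B$ with probability $e^{-B}$ and $0$ otherwise. As $B\to\infty$, the PAF tends to $1/2$. The expansion of order $r$ estimates $\mu$ by $1+\Pr\{\mathrm{Poisson}(B)\le r\}+o(1)$. Its estimate of the PAF thus tends to $0$ whenever $r\le(1-\delta)B$ for a fixed $\delta>0$.

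## 3. Methods

### 3.1 Resummed method

Define functions $c_m$ by the power series

$$
\prod_{j=1}^k\left[1+\{RR_j(x_j)-1\}\frac{(R_j+1)\zeta}{R_j+\zeta}\right]=\sum_{m\ge0}c_m(\mathbf x)\zeta^m. \tag{2}
$$

At $\zeta=1$ the product equals $RR(\mathbf x)$. Each $c_m$ is a sum of terms involving at most $m$ exposures. For any weights $\lambda_0,\dots,\lambda_r$, we can therefore compute

$$
\hat\mu=\sum_{m=0}^r\lambda_m\,\mathbb E_P[c_m(\mathbf X)],\qquad \widehat{\mathrm{PAF}}=1-1/\hat\mu \tag{3}
$$

from the tables of order $r$. The substitution in (2) is a form of Euler's series transformation (Hardy, 1949), tuned separately to each exposure.

**Theorem 1.** *Assume (1).*

*(a) Suppose that $\Delta=r+1-T>0$ and*

$$
\varepsilon:=3\exp\left\{-\tfrac1{12}\min\left(\Delta,\sqrt{\Delta^3/V}\right)\right\}<1.
$$

*Put $\rho=\min\{1,\sqrt{\Delta/(2V)}\}$, $J=\lfloor\Delta\rho/(2e)\rfloor$ and $\lambda_m=\Pr(T+U_1+\dots+U_J>m)$, where the $U_i$ are independent and uniform on $[0,\Delta/J]$. Then $|\hat\mu/\mu-1|\le\varepsilon$ for every $P$, and $D_r\le2\varepsilon$. This remains true if $T$ and $V$ are replaced throughout by upper bounds.*

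*(b) There is an absolute constant $C$ such that, whenever $r<T$,*

$$
D_r\ge1-C\,\frac{(1+V)^{2/3}}{(T-r)^2}.
$$

All proofs are in the Appendix. Part (a) applies in particular to the empirical distribution of a survey, with or without sampling weights, and to estimated relative risks. Computed from that survey's tables, (3) differs from the empirical method's PAF by at most $\varepsilon/(1-\varepsilon)$, for every possible sample.

### 3.2 The error near the threshold

Let $\mathrm{Ai}$ be the Airy function. Let $\mathcal L$ be the set of infinitely differentiable functions $\lambda:\mathbb R\to\mathbb R$ that vanish on $(-\infty,0]$ and equal $1$ for all large arguments. Define

$$
h_\lambda(z)=\int_0^\infty\lambda(a)\,\mathrm{Ai}(a+z)\,da,\qquad
\mathcal E(w)=\inf_{\lambda\in\mathcal L}\ \sup_{z\le-w}|h_\lambda(z)-1|,
$$

and put $\phi(y)=y/(1+\sqrt{1-y^2})$ for $0\le y\le1$.

**Theorem 2.** *The function $\mathcal E$ is continuous, nonincreasing and strictly between $0$ and $1$. It tends to $1$ at $-\infty$ and to $0$ at $+\infty$. Under (1),*

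$$
\sup_{r\ge0}\left|D_r-\phi\left\{\mathcal E\left(\frac{r-T}{\sigma}\right)\right\}\right|\longrightarrow0\qquad\text{as }V\to\infty,
$$

*uniformly over $k$ and $R_1,\dots,R_k$.*

Thus, when $V\to\infty$, we have $D_r\to0$ if and only if $(r-T)/\sigma\to+\infty$, and $D_r\to1$ if and only if $(r-T)/\sigma\to-\infty$. The limiting error depends on the relative risks only through $T$ and $V$. The proof also shows that (3), with weights $\lambda\{(r-m)/\sigma\}$, comes arbitrarily close to the best limiting relative error of any linear estimator of $\mu$.

### 3.3 Moments and other counterfactuals

The approximate method of Chan et al. (2022) uses the following summaries with $r=2$.

**Corollary 1.** *Let $\mathbf X$ have an arbitrary distribution on $\prod_j[0,M_j]$, and let $RR(\mathbf x)=\exp(\boldsymbol\beta^{\mathsf T}\mathbf x)$ with all $\beta_j>0$. Put $B=\sum_j\beta_jM_j$. If the tables are replaced by the mixed moments of total degree at most $r$, then Theorems 1 and 2 hold with $T=V=B/2$, and with the product in (2) replaced by $\exp\{2\zeta\,\boldsymbol\beta^{\mathsf T}\mathbf x/(1+\zeta)\}$.*

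Return now to tables, and let $g$ act separately on each exposure through maps $g_j:\mathcal X_j\to\mathcal X_j$. The tables of $\mathbf X$ determine those of $g(\mathbf X)$. Applying Theorem 1(a) to both gives $1-\mathrm{PIF}$ with relative error at most $2\varepsilon/(1-\varepsilon)$. For substantial reductions in exposure, the threshold cannot be lowered.

**Corollary 2.** *Assume (1) and $RR_j\circ g_j\le RR_j$ for all $j$. Let $T^g$ be the index $T$ computed from the values $\sup RR_j\circ g_j$. Suppose that $T\to\infty$ and $T^g\le(1-\delta)T$ for a fixed $\delta\in(0,1)$. Then the largest difference in PIF between populations with the same tables of order $r$ tends to $0$ if $(r-T)/(1+V)^{1/3}\to+\infty$, and to $1$ if this ratio tends to $-\infty$.*

## 4. Illustrative Example

Chan et al. (2022) studied sugar-sweetened beverages and type 2 diabetes, with a relative risk of $1.27$ per daily serving and at most about $12$ servings. Here $B=2.87$ and $T=1.43$, so two moments lie above the threshold. This agrees qualitatively with the closeness of their approximate and empirical estimates, $0.325$ and $0.345$. The value of $V$ is too small for Theorem 2 to give a numerical prediction.

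Now take ten binary exposures, each of which doubles the risk. Then $T=10/3$, and pairwise tables lie below the threshold. In both populations of Table 1, the exposures a person has are chosen uniformly given their number. Every exposure has prevalence $1.8\%$ and every pair has prevalence $0.2\%$.

**Table 1.** Two populations with identical means, covariances and pairwise tables.

| Number of exposures per person | True PAF | Second-order Taylor | Assuming independence |
|---|---|---|---|
| 91% none, 9% two | 0.213 | 0.182 | 0.163 |
| 83.8% none, 16% one, 0.2% all ten | 0.688 | 0.182 | 0.163 |

Any method based on these summaries errs by more than $0.23$ in one of the two populations.

## 5. Discussion

The index $T$ can be computed from the relative risks before any exposure data are collected. It therefore indicates how much a survey should publish. If the baseline disease risk is $p_0$, then $p_0\prod_jR_j\le1$, so $T\le\frac12\log(1/p_0)$. As $p_0\to0$, order $\{\frac12+o(1)\}\log(1/p_0)$ suffices under (1), whatever the number of exposures. Taking many weak exposures shows that the constant $\frac12$ cannot be reduced.

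The results have several limits. They are worst-case statements, and particular tables can determine the PAF much more closely. The multiplicative model must hold over the whole range of exposure, including small groups at very high risk. The constants in Theorem 1 are conservative; for small problems, the linear program defining $E_r$ in Appendix A.1 gives better guarantees. We have no closed form for $\mathcal E$. Finally, when different tables come from different surveys, (3) may amplify their sampling errors, and we have not analyzed that effect.

## Appendix: Proofs and Derivations

### A.1 Reduction to polynomial approximation

For $x\in\{0,1\}^k$, write $RR(x)=\prod_j\{1+(R_j-1)x_j\}$. Define

$$
E_r=\min_{\deg q\le r}\ \max_{x\in\{0,1\}^k}\left|\frac{q(x)}{RR(x)}-1\right|,
$$

where $q$ ranges over real multilinear polynomials. A small positive constant $q$ shows that $E_r<1$.

An inequality between multilinear polynomials on $\{0,1\}^k$ extends to $[0,1]^k$ by averaging over independent Bernoulli variables. It then extends to general exposures through the substitution $x_j=\{RR_j(X_j)-1\}/(R_j-1)$. After this substitution, $\mathbb E_Pq$ is determined by the tables. Conversely, the cube embeds in the exposure space through levels at which $RR_j$ equals $1$ and $R_j$.

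**Lemma 1.** $\phi(E_r)\le D_r\le2E_r$.

*Proof.* Put $\Lambda=(1+E_r)/(1-E_r)$, so that $\phi(E_r)=(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$. Two populations with the same tables give the optimal $q$ the same expectation. Their mean relative risks therefore satisfy $\mu'\le\Lambda\mu$. Since $\mu\ge1$, we get $1/\mu-1/\mu'\le1-1/\Lambda\le2E_r$.

For the lower bound, suppose that $E_r>0$. Finite-dimensional duality gives a function $\nu$ on the cube with $\sum|\nu|=1$, $\sum\nu=E_r$, and $\sum\nu q/RR=0$ whenever $\deg q\le r$. The positive and negative parts of $\nu/RR$ have equal mass. Once normalized, they are populations with the same tables and with $\mu'=\Lambda\mu$.

If $\mu'<1+\sqrt\Lambda$, their PAFs differ by $(\Lambda-1)/\mu'\ge\sqrt\Lambda-1\ge\phi(E_r)$. Otherwise, mix both with the point mass at $0$, in the same proportion, until $\mu'-1=\sqrt\Lambda$. Mixing preserves the inequality $\mu'-1\ge\Lambda(\mu-1)$, so $\mu-1\le1/\sqrt\Lambda$. The PAFs then differ by at least $\phi(E_r)$. ∎

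### A.2 Two identities

For $x\in\{0,1\}^k$, let $T_x=\sum_jt_jx_j$ and $V_x=\sum_jt_j(1-t_j^2)x_j$. Then $0\le V-V_x\le T-T_x$. Define

$$
v_j(\zeta)=\frac{1+R_j\zeta}{R_j+\zeta},\qquad F_x(\zeta)=\prod_{j:\,x_j=1}v_j(\zeta)=\sum_{m\ge0}a_m(x)\zeta^m.
$$

The product (2) equals $RR(x)F_x(\zeta)$, so $c_m(x)=RR(x)a_m(x)$. The coefficients $a_m(x)$ decay geometrically and sum to $1$. For equal $R_j$ they are the coefficients of a power of a Blaschke factor, whose Airy asymptotics are given by Borichev et al. (2024).

We have

$$
v_j(e^{i\theta})=\frac{\cos(\theta/2)+it_j\sin(\theta/2)}{\cos(\theta/2)-it_j\sin(\theta/2)}.
$$

This function has modulus one for real $\theta$, and has no zeros or poles for $|\operatorname{Re}\theta|<\pi$. Its logarithmic derivative is $it_j/\{1-\pi_j(\theta)\}$, where $\pi_j(\theta)=(1-t_j^2)\sin^2(\theta/2)$.

For complex $|\theta|\le1$, we have $|\sin(\theta/2)|^2\le0.272|\theta|^2$. Hence $|t_j\pi_j/(1-\pi_j)|\le\frac38t_j(1-t_j^2)|\theta|^2$. Integrating gives, for $|\theta|\le1$,

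$$
F_x(e^{i\theta})=e^{iT_x\theta+i\Psi_x(\theta)},\qquad|\Psi_x(\theta)|\le\frac{V_x|\theta|^3}{8},\qquad\Psi_x(\theta)=\frac{V_x\theta^3}{12}+O(V_x|\theta|^5), \tag{A.1}
$$

with an absolute implied constant.

Let $\Gamma_\rho$ be the real line, oriented from left to right, with $[-\rho,\rho]$ replaced by the semicircle of radius $\rho$ below the origin.

**Lemma 2.** *Let $p$ be a compactly supported real function of bounded variation with $\int p=1$. Put $\hat p(\theta)=\int e^{-i\theta y}p(y)\,dy$ and $\lambda_m=\int_m^\infty p$. For $0<\rho\le1$,*

$$
1-\sum_{m\ge0}\lambda_ma_m(x)=\frac1{2\pi i}\int_{\Gamma_\rho}F_x(e^{i\theta})\,\hat p(\theta)\,\frac{d\theta}\theta.
$$

*Proof.* Fourier inversion gives $1-\lambda_m=(2\pi i)^{-1}\int_{\Gamma_\rho}e^{im\theta}\hat p(\theta)\,d\theta/\theta$. The integral converges absolutely, because $\hat p(\theta)=O(1/|\theta|)$ on the real line. For small $\rho$, geometric decay allows us to multiply by $a_m(x)$ and sum under the integral. Cauchy's theorem then allows any $\rho\le1$. ∎

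The next identity gives all the lower bounds. The squared weights in its proof were suggested by the dual witness for the AND function in Bogdanov et al. (2019).

**Lemma 3.** *For real $\theta$, let $\mathbb E_\theta$ denote expectation over a random $\xi\in\{0,1\}^k$ with independent coordinates and $\Pr(\xi_j=0)=\pi_j(\theta)$. If $h=q/RR$ with $\deg q\le r$, then*

$$
H(\theta)=\mathbb E_\theta\big[h(\xi)F_\xi(e^{i\theta})\big]
$$

*is a finite linear combination of functions $e^{im\theta}$ with integers $m\le r$.*

*Proof.* By linearity, take $q=\prod_{j\in A}x_j$ with $|A|\le r$. Put

$$
b_j(\theta)=\frac{\{1-\pi_j(\theta)\}\,v_j(e^{i\theta})}{R_j}=\frac{1-t_j}{1+t_j}\{\cos(\theta/2)+it_j\sin(\theta/2)\}^2.
$$

Then $H=\prod_{j\in A}b_j\prod_{j\notin A}(b_j+\pi_j)$. Both $b_j$ and $\pi_j$ are combinations of $e^{-i\theta}$, $1$ and $e^{i\theta}$. The coefficient of $e^{i\theta}$ is $(1-t_j^2)/4$ in $b_j$ and $-(1-t_j^2)/4$ in $\pi_j$. Hence only the factors with $j\in A$ contain a positive frequency. ∎

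We also record that $N=T-T_\xi$ satisfies

$$
\mathbb E_\theta N=V\sin^2(\theta/2),\qquad\operatorname{Var}_\theta N\le\mathbb E_\theta N. \tag{A.2}
$$

### A.3 Proof of Theorem 1

*(a)* The condition $\varepsilon<1$ implies $\Delta\rho>12(\log3)/\sqrt2>2e$, so $J\ge1$. Let $p$ be the density of $T+U_1+\dots+U_J$. It is supported on $[T,r+1]$, so $\lambda_m=0$ for $m>r$. For $\operatorname{Im}\theta\le0$, since $T_x\le T$,

$$
|e^{iT_x\theta}\hat p(\theta)|=|e^{-i(T-T_x)\theta}|\left|\frac{1-e^{-i\theta\Delta/J}}{\theta\Delta/J}\right|^J\le\left(\frac{2J}{\Delta|\theta|}\right)^J.
$$

Apply Lemma 2, using (A.1) on the semicircle and $|F_x|=1$ on the two rays. This gives

$$
\Big|1-\sum_m\lambda_ma_m(x)\Big|\le\left(\frac{2J}{\Delta\rho}\right)^J\left(\frac{e^{V\rho^3/8}}2+\frac1{\pi J}\right)\le\exp\left(1-\frac{\Delta\rho}{2e}+\frac{\Delta\rho}{16}\right).
$$

The right side is at most $\varepsilon$, because $\Delta\rho\ge\min(\Delta,\sqrt{\Delta^3/V})/\sqrt2$ and $\{1/(2e)-1/16\}/\sqrt2>1/12$.

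Thus $|\sum_m\lambda_mc_m-RR|\le\varepsilon RR$ on the cube, and hence for all exposures by Section A.1. Taking expectations gives the first claim, and Lemma 1 gives the second. The argument used only $T_x\le T$ and $V_x\le V$, so upper bounds may be substituted.

*(b)* Put $W=T-r$, and let $\kappa$ be the probability density proportional to $\{\sin(W\theta/8)/\theta\}^8$. Its Fourier transform vanishes outside $(-W,W)$. Its fourth and sixth moments are constant multiples of $W^{-4}$ and $W^{-6}$.

Take the optimal $q$ in Lemma 3. All frequencies of $e^{-iT\theta}H(\theta)$ are at most $-W$, so $\int\kappa(\theta)e^{-iT\theta}H(\theta)\,d\theta=0$. Since $|h-1|\le E_r$ and $|F_\xi|=1$, it follows that

$$
E_r\ge\int\kappa(\theta)\operatorname{Re}\mathbb E_\theta\big[e^{-iT\theta}F_\xi(e^{i\theta})\big]\,d\theta.
$$

For $|\theta|\le1$, the real part equals $\mathbb E_\theta\cos\{\Psi_\xi(\theta)-N\theta\}$. By (A.1) and (A.2), this is at least

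$$
1-\mathbb E_\theta\Psi_\xi(\theta)^2-\theta^2\mathbb E_\theta N^2\ge1-V^2\theta^6-V\theta^4.
$$

For $|\theta|>1$, the real part is at least $1-2\theta^4$. With $s=(1+V)^{1/3}$, we conclude that $1-E_r\le C'(s/W)^4$ whenever $W\ge s$.

Lemma 1 and the inequality $1-\phi(y)\le3\sqrt{1-y}$ give the claim. For $W<s$, it holds trivially once $C\ge1$. ∎

### A.4 Proof of Theorem 2

Fractional powers denote principal branches, and constants may change from line to line. We use three standard facts (Olver et al., 2010, Sections 9.2, 9.5 and 9.7):

1. As a tempered distribution, $\int\mathrm{Ai}(z)e^{-iz\eta}dz=e^{i\eta^3/3}$.
2. $|\mathrm{Ai}(z)|\le C\exp(-\frac23\operatorname{Re}z^{3/2})$ on $\mathbb C$. In particular, $\mathrm{Ai}$ is bounded on $\mathbb R$.
3. $\mathrm{Ai}(z)=-\omega\mathrm{Ai}(\omega z)-\bar\omega\mathrm{Ai}(\bar\omega z)$, where $\omega=e^{2\pi i/3}$.

By fact 1, the transform $f\mapsto\int f(z)\mathrm{Ai}(\cdot+z)\,dz$ preserves the Schwartz class and is its own inverse.

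Let $\mathcal A$ be the space of entire functions $f$ that are real on $\mathbb R$ and satisfy

$$
|f(z)|\le C_f(1+|z|)\exp(-\tfrac23\operatorname{Re}z^{3/2}).
$$

The derivative of $\frac23\operatorname{Re}(z+a)^{3/2}$ in $a\in\mathbb R$ is $\operatorname{Re}\sqrt{z+a}$. This is nonnegative, and is at least $1$ for $a\ge|z|+1$. Fact 2 therefore gives $h_\lambda\in\mathcal A$ for every $\lambda\in\mathcal L$.

Call a sequence of problems *critical at $w\in\mathbb R$* if $V\to\infty$ and $(r-T)/\sigma\to w$. Such sequences exist for every $w$: take all $R_j=2$ and let $k\to\infty$. We omit the sequence index and write $z_x=(T_x-r)/\sigma$. Along a critical sequence, $z_x\le-w+o(1)$.

**Step 1.** *Let $\lambda\in\mathcal L$ and $q_\lambda=\sum_{m\le r}\lambda\{(r-m)/\sigma\}c_m$. Then $h_\lambda(z)\to1$ as $z\to-\infty$, and along a critical sequence,*

$$
\max_x|q_\lambda(x)/RR(x)-h_\lambda(z_x)|\to0. \tag{A.3}
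$$

*In particular, $\limsup E_r\le\mathcal E(w)$.*

Put $L(\eta)=\int\lambda'(a)e^{ia\eta}da$, which is entire and decreases rapidly on $\mathbb R$. For $0\le\gamma\le1$, define

$$
I(z,\gamma)=\frac1{2\pi i}\int_{\Gamma_1}e^{iz\eta+i\gamma\eta^3/3}L(\eta)\,\frac{d\eta}\eta.
$$

Apply Lemma 2 with $p(y)=\sigma^{-1}\lambda'\{(r-y)/\sigma\}$ and $\rho=1/\sigma$, and substitute $\theta=\eta/\sigma$. For fixed $\eta$, (A.1) gives $\Psi_x(\eta/\sigma)=(V_x/V)\eta^3/3+O(\sigma^{-2})$, uniformly in $x$. Since $z_x$ is bounded above, the integrand is bounded by $C|L(\eta)/\eta|$ on $\Gamma_1$. Dominated convergence yields

$$
\max_x|1-q_\lambda(x)/RR(x)-I(z_x,V_x/V)|\to0.
$$

For $z$ bounded above, $I(z,\gamma)$ is Lipschitz in $\gamma$, uniformly in $z$. As $z\to-\infty$, it tends to $0$, by the Riemann–Lebesgue lemma on the rays and dominated convergence on the semicircle. The Lipschitz property makes this convergence uniform in $\gamma$. For bounded $z_x$, we have $1-V_x/V\le(T-T_x)/V=O(\sigma^{-2})$. Hence $I(z_x,V_x/V)-I(z_x,1)\to0$ uniformly in $x$.

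It remains to show that $I(z,1)=1-h_\lambda(z)$. By fact 1 and integration by parts, both sides have derivative $\int\lambda'(a)\mathrm{Ai}(a+z)\,da$. Both tend to $1$ as $z\to+\infty$. For $I$, this follows by moving the semicircle above the origin, which collects the residue $L(0)=1$. This proves Step 1.

**Step 2.** *If $E_r\to E$ along a sequence critical at $w$, then some $f\in\mathcal A$ satisfies $|f-1|\le E$ on $(-\infty,-w]$.*

Take the optimal $h=q/RR$ in Lemma 3, so that $|h|\le2$. Put

$$
K(u)=e^{-iru/\sigma}H(u/\sigma),\qquad G(u)=\mathbb E_{u/\sigma}[h(\xi)].
$$

By Lemma 3, $K$ is a polynomial in $e^{-iu/\sigma}$. The maximum principle gives $|K|\le2$ on the lower half-plane. The function $G$ is real and even, and $|G-1|\le E_r$.

Fix a real $u$ and take $\theta=u/\sigma$. By (A.2) and $V=4\sigma^3$, we have $N/\sigma\to u^2$ in probability. Consequently $z_\xi\to-w-u^2$ and $V_\xi/V\to1$ in probability. By (A.1),

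$$
K(u)-G(u)e^{-i(wu+2u^3/3)}\to0
$$

pointwise and boundedly.

Pass to a subsequence along which $K$ and $G$ converge weak-star in $L^\infty(\mathbb R)$, to $K_\infty$ and $G_\infty$. The boundary values of bounded holomorphic functions on a half-plane form a weak-star closed space (Garnett, 1981). Hence $K_\infty$ is the boundary value of a holomorphic function on the lower half-plane that is bounded by $2$.

The function $K_\infty(u)e^{i(wu+2u^3/3)}$ is bounded on bounded subsets of that half-plane. Its boundary values equal $G_\infty$ almost everywhere, so they are real and even. By Schwarz reflection it extends to an even entire function, which we write as $f(-w-u^2)$. The function $f$ is entire and real on $\mathbb R$, and $|f-1|\le E$ on $(-\infty,-w]$.

For $z\in\mathbb C$, put $s=\sqrt{z+w}$ and $u=-is$. Then $\operatorname{Im}u\le0$ and $z=-w-u^2$, so

$$
|f(z)|\le2\exp\operatorname{Re}(ws-\tfrac23s^3).
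$$

For large nonreal $z$, we have $\frac23z^{3/2}=\frac23s^3-ws+O(1/|s|)$. By continuity, $f\in\mathcal A$.

**Step 3.** *If $f\in\mathcal A$ and $|f-1|\le E$ on $(-\infty,-w]$, then $\mathcal E(w)\le E$.*

This is a Paley–Wiener argument for the Airy transform; compare Levin and Lubinsky (2009). Fix $\lambda_*\in\mathcal L$ and write $h_*=h_{\lambda_*}$. Let $\chi$ be the square of the Fourier transform of a smooth even probability density supported in $[-\frac12,\frac12]$.

For $\delta>0$, the function $\chi_\delta(z)=\chi(\delta\sqrt{-z})$ is entire. It takes values in $[0,1]$ for $z\le0$, and tends to $1$ locally uniformly as $\delta\to0$. Put

$$
d=(f-h_*)\chi_\delta,\qquad f_\delta=h_*+d=\chi_\delta f+(1-\chi_\delta)h_*.
$$

Since $h_*\to1$ at $-\infty$ and $f$ is continuous,

$$
\limsup_{\delta\to0}\ \sup_{z\le-w+\delta}|f_\delta(z)-1|\le E. \tag{A.4}
$$

Integration by parts gives $|\chi(u)|\le C_n(1+|u|)^{-n}e^{|\operatorname{Im}u|}$ for every $n$. Hence, for every $n$,

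$$
|d(z)|\le C_{n,\delta}(1+|z|)^{-n}\exp\big(-\tfrac23\operatorname{Re}z^{3/2}+\delta\operatorname{Re}\sqrt z\big). \tag{A.5}
$$

Cauchy's estimates on discs of radius $(1+|z|)^{-1/2}$ show that $d$ is a Schwartz function on $\mathbb R$. Therefore $\ell(a)=\int d(z)\mathrm{Ai}(a+z)\,dz$ is a real Schwartz function, and $d(z)=\int\ell(a)\mathrm{Ai}(a+z)\,da$.

We claim that $\ell(a)=0$ for $a\le-\delta$. In the upper half-plane, $(\bar\omega z)^{3/2}=-z^{3/2}$. Fact 2 then gives

$$
|\mathrm{Ai}\{\bar\omega(z+a)\}|\le C_a\exp\big(\tfrac23\operatorname{Re}z^{3/2}+a\operatorname{Re}\sqrt z\big)
$$

there. By (A.5), for $a\le-\delta$ the product $d(z)\mathrm{Ai}\{\bar\omega(z+a)\}$ is $O(|z|^{-2})$ on the closed upper half-plane. Its integral over $\mathbb R$ vanishes by Cauchy's theorem. The integral with $\omega$ in place of $\bar\omega$ is the complex conjugate, so fact 3 proves the claim.

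Thus $\lambda(a)=(\lambda_*+\ell)(a-\delta)$ is smooth, vanishes for $a\le0$, and satisfies $h_\lambda(z)=f_\delta(z+\delta)$. Cutting $\ell$ off smoothly at a large argument puts $\lambda$ in $\mathcal L$. This changes $h_\lambda$ by an arbitrarily small amount, uniformly on $\mathbb R$, because $\ell$ is integrable and $\mathrm{Ai}$ is bounded. Now (A.4) gives $\mathcal E(w)\le E$.

**Step 4. Properties of $\mathcal E$.** Steps 1–3, applied to subsequences, show that

$$
E_r\to\mathcal E(w)\quad\text{along every sequence critical at }w. \tag{A.6}
$$

Monotonicity is immediate from the definition. For continuity, let $w_n\to w$. By (A.6), for each $n$ there is a problem with $V\ge n$, $|(r-T)/\sigma-w_n|\le1/n$ and $|E_r-\mathcal E(w_n)|\le1/n$. These problems form a sequence critical at $w$, so $\mathcal E(w_n)\to\mathcal E(w)$. The limits at $\pm\infty$ follow from (A.6) and the bounds on $E_r$ in Section A.3.

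If $\mathcal E(w)=0$, Step 2 gives an $f\in\mathcal A$ that equals $1$ on a half-line, and hence everywhere. This is impossible, because members of $\mathcal A$ tend to $0$ at $+\infty$.

To see that $\mathcal E(w)<1$, choose $a>0$ that is not a difference of two zeros of $\mathrm{Ai}$. The function

$$
b(z)=\mathrm{Ai}(2^{-2/3}z)^2+\mathrm{Ai}(2^{-2/3}z+a)^2
$$

belongs to $\mathcal A$, and is positive and bounded on $\mathbb R$. For large $C$, the function $h_*+Cb$ lies between two positive constants on $(-\infty,-w]$. Apply Step 3 to a small positive multiple of it.

**Step 5. Passage to the PAF.** Along a sequence critical at $w$, Lemma 1 and (A.6) give $\liminf D_r\ge\phi\{\mathcal E(w)\}$.

For the reverse inequality, take $\mathcal E(w)<E''<E'<1$, and choose $\lambda\in\mathcal L$ with $\sup_{z\le-w}|h_\lambda-1|<E''$. Choose $Y$ so that $E''y\le E'(y-1)$ for $y\ge Y$.

If $RR(x)\le Y$, then $T_x\le\frac12\log Y$. Also $r/\sigma\to\infty$, because $T\ge4\sigma^3$. Hence $z_x\to-\infty$ and $q_\lambda(x)/RR(x)\to1$, uniformly over these $x$. Using (A.3) for the remaining $x$, we obtain

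$$
|q_\lambda-RR|\le E'(RR-1)+o(1)
$$

uniformly on the cube, and hence for all exposures.

Consider two populations with the same tables, and put $y=\mu-1$ and $y'=\mu'-1$. The last display gives $y'\le\Lambda y+o(1)$, where $\Lambda=(1+E')/(1-E')$. The PAF equals $y/(1+y)$, which is increasing and Lipschitz in $y\ge0$. Moreover,

$$
\sup_{y\ge0}\left(\frac{\Lambda y}{1+\Lambda y}-\frac y{1+y}\right)=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}=\phi(E').
$$

Letting $E'\downarrow\mathcal E(w)$ proves that $D_r\to\phi\{\mathcal E(w)\}$.

Finally, every sequence with $V\to\infty$ has a subsequence along which $(r-T)/\sigma$ converges in $[-\infty,\infty]$. Finite limits were just treated, and Theorem 1 treats infinite ones. This gives the stated uniformity. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* The moments of $\mathbf X$ up to degree $r$ determine those of $S=\boldsymbol\beta^{\mathsf T}\mathbf X\in[0,B]$. Conversely, any $S\in[0,B]$ arises from $X_j=M_jS/B$, whose moments are determined by those of $S$. The moment version $D_r^{\mathrm{mom}}$ of $D_r$ therefore concerns $S$ alone.

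Let $D_r^{(n)}$ be the table version for $n$ binary exposures with $R_j=e^{B/n}$. Binary populations with equal tables give variables $S=(B/n)\sum_jx_j$ with equal moments up to degree $r$. Thus $D_r^{(n)}\le D_r^{\mathrm{mom}}$.

Conversely, given $S$, draw $n$ conditionally independent Bernoulli$(S/B)$ exposures. Their tables depend only on the first $r$ moments of $S$. Their mean relative risk is $\mathbb E\{1+(e^{B/n}-1)S/B\}^n$, which tends to $\mathbb Ee^S$. Hence $D_r^{(n)}\to D_r^{\mathrm{mom}}$.

The two indices of the binary problem are at most $B/2$ and tend to $B/2$. Theorem 1(b) and Theorem 2 therefore pass to the limit, the latter by its uniformity and the continuity of $\mathcal E$.

For Theorem 1(a), use the upper bounds $T=V=B/2$ for every $n$, so that the weights do not depend on $n$. At a profile with $\lfloor nS/B\rfloor$ ones, the relative risk tends to $e^S$, and (2) converges coefficientwise to $\exp\{2S\zeta/(1+\zeta)\}$. The pointwise bound of Section A.3 passes to the limit, and the first paragraph of the proof of Lemma 1 gives $D_r^{\mathrm{mom}}\le2\varepsilon$. ∎

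*Proof of Corollary 2.* The first assertion follows from the relative error bound stated before the corollary, since $0\le\mathrm{PIF}\le1$.

For the second, replace $r$ by $\max\{r,\lfloor(1-\delta/2)T\rfloor\}$. This can only reduce the largest difference. Since $V\le T$, we still have $(r-T)/(1+V)^{1/3}\to-\infty$. Theorem 1(b) gives populations $P$ and $P'$ with the same tables, and with $\mu\to1$ and $\mu'\to\infty$.

Since $1\le RR\circ g\le RR$, we have $\mathbb E_P[RR\circ g]\to1$. Apply Theorem 1(a) to the exposures $g(\mathbf X)$, dropping any constant factors and using the upper bounds $(1-\delta)T$ and $T$ for their two indices. Its proof does not require the bounds on the relative risks to be attained. Here $\Delta\ge\delta T/2$, so the tables determine the mean of $RR\circ g$ up to a factor $1+o(1)$. Hence $\mathbb E_{P'}[RR\circ g]\to1$ as well. It follows that $\mathrm{PIF}(P)\to0$ and $\mathrm{PIF}(P')\to1$. ∎
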